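\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,stmaryrd}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\sint}{\mathbin{\scriptstyle\bullet}}
\newcommand{\uL}{\underline{L}}
\newcommand{\ul}{\underline{\ell}}
\newcommand{\Lgen}{\uL_{\rm gen}}
\newcommand{\Lcont}{\uL_{\rm cont}}
\newcommand{\Lone}{\uL_{\rm one}}
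\newcommand{\sx}{\mathsf{x}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Critical Sharpe Ratios for Cone-Constrained\\
Markowitz Problems with a Given Transfer Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Constraints can only lower the Sharpe ratio that an investor can achieve. We
determine by how much, for cone constraints in a locally square-integrable
semimartingale market and under two assumptions. First, the opportunity process
of the constrained Markowitz problem always stays above a constant $c$;
equivalently, all conditional Sharpe ratios under the constraints are at most
$\sqrt{1/c-1}$. Second, the maximal instantaneous Sharpe ratio is finite, and the
cone always contains a portfolio achieving at least a fraction $\rho>0$ of it.
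For all $c$ and $\rho$, we find the \emph{best lower bound} for the unconstrained
opportunity process, separately for general models, for continuous prices and for
one risky asset. If the bound is positive, the $\E$-martingale hypothesis of
Czichowsky and Schweizer holds automatically, and so does their closedness result.
If it is zero, both can fail, even for no-shortselling constraints in a market
with an equivalent local martingale measure. For $\rho=1$, the \emph{critical
Sharpe ratio} is $3/4$ in general, $1$ for continuous prices and
$((\sqrt5-1)/2)^{1/2}$ for one asset.
\end{abstract}

\section{Introduction}

The investment opportunities of a mean-variance investor are summarised by the
\emph{opportunity process} $L$ of \v Cern\'y and Kallsen \cite{CK}: The best
conditional Sharpe ratio available from time $t$ on is $\sqrt{1/L_t-1}$.
Czichowsky and Schweizer \cite{CS} have shown that if strategies must take values
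in a cone $K$, then $L$ is replaced by two processes $L^\pm\ge L$, of which $L^-$
describes the best constrained Sharpe ratio in the same way. Their existence
theory rests on the closedness in $L^2$ of spaces of terminal gains, which they
prove under an $\E$-martingale hypothesis on the price process $S$. By
\cite[Theorem 6.2]{CS} and its sharpening by \v Cern\'y and Czichowsky \cite{CC},
that hypothesis holds if and only if $L$ and its left limit are strictly positive.

This criterion refers to the \emph{unconstrained} problem. We ask here how far it
can be replaced by a condition on the \emph{constrained} opportunity processes, or
in quantitative terms, to what extent the inequality $L\le L^-$ can be reversed.
Some assumption on $K$ is needed, since $K=\{0\}$ gives $L^\pm\equiv1$ in every
market. We use the \emph{transfer coefficient} of Clarke, de Silva and Thorley
\cite{CST}, applied instant by instant: $K$ should contain a portfolio whose
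instantaneous Sharpe ratio is at least $\rho$ times the maximal one, the latter
being finite. The case $\rho=1$ means that the myopically optimal portfolio is
allowed. One example is a ban on short sales of a single stock with a nonnegative
risk premium.

Our first result is a lower bound for $L$ in all models with transfer coefficient
at least $\rho$ and with $L^-\ge c$ at all times (Theorem \ref{thm:lower}). The
second is that this bound is \emph{optimal} for every $c\in(0,1)$ and
$\rho\in(0,1]$ (Theorem \ref{thm:sharp}). We prove both for general models, for
continuous prices and for one risky asset, and the three answers differ. For
$\rho=1$, they are as follows; the bound is zero for all smaller $c$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}
\hline
models & best lower bound for $L$ & range of $c$ & critical Sharpe ratio\\
\hline
continuous & $1-(1-c)/c$ & $c>1/2$ & $1$\\
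one asset & $1-(1-c)/c^2$ & $c>(\sqrt5-1)/2$ & $0.786\ldots$\\
general & $1-(1-c)/(2\sqrt c-1)^2$ & $c>16/25$ & $3/4$\\
\hline
\end{tabular}
\end{center}
For instance, if $S$ is continuous, $\rho=1$ and all constrained conditional
Sharpe ratios are at most $s<1$, then the unconstrained ones are at most
$s/\sqrt{1-s^2}$. For $s=1$, they can be unbounded.

These results give the exact reach of the closedness theorem of \cite{CS} in terms
of $c$ and $\rho$ (Theorem \ref{thm:iff}). Above the critical value of $c$, its
hypothesis is automatically satisfied. At and below that value, its conclusion can
be false. The counterexamples use no-shortselling constraints and at most two
assets, admit an equivalent local martingale measure, and have $L^+\equiv1$; so a
lower bound for the second opportunity process would not help.

The effect of jumps is linked to the sign changes of wealth discovered in
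\cite{CS}. In our extremal jump models, rare large gains carry wealth beyond its
target. An unconstrained investor can reduce that excess afterwards, whereas a
constrained one cannot.

Section \ref{sec:form} sets up the problem and defines the optimal constants.
Section \ref{sec:dp} turns the martingale optimality principle for $L^\pm$ into a
verification result. The main theorems are in Section \ref{sec:main}, and Section
\ref{sec:proofs} supplies the inequalities and extremal models which they need.
Section \ref{sec:lit} discusses earlier work.

\section{Formulation of the problem and preliminaries}\label{sec:form}

We work in the setting of \cite{CS}, on a filtered probability space with the usual
conditions and a finite horizon $T$. Discounted prices are given by an
$\R^d$-valued semimartingale $S\in\cH^2_{\rm loc}$ with canonical decomposition
$S=S_0+M+A$. We write $\langle M\rangle=\Sigma\sint B$ and $A=b\sint B$ with $B$
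predictable and increasing, where $\sint$ denotes integration. The space $\Theta$
consists of all predictable $\vt$ such that $\vt\sint M$ is a square-integrable
martingale and $\vt\sint A$ has square-integrable variation. For a predictable
correspondence $C$ with nonempty closed values, $\Theta(C)$ is the set of
$C$-valued elements of $\Theta$. A $C$-valued $S$-integrable $\vt$ belongs to
$\overline{\Theta(C)}$ if there are $\vt^i\in\Theta(C)$ whose gains converge to those
of $\vt$ in probability at every stopping time and in $L^2$ at time $T$. We put
$\overline\Theta=\overline{\Theta(\R^d)}$ and write $G_T(\cdot)$ for the set of
terminal gains $\vt\sint S_T$ from a set of strategies.

A \emph{model} consists of such an $S$ and a predictable correspondence $K$ whose
values are closed, not necessarily convex cones. Its opportunity processes are
given at stopping times $\tau$ by
\begin{equation}\label{eq:L}
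L^\pm_\tau=\essinf\big\{E[(1\pm\vt\sint S_T)^2\,|\,\F_\tau]\ \big|\
\vt\in\Theta(K),\ \vt=0\text{ on }\llbracket0,\tau\rrbracket\big\},
\end{equation}
and $L$ is defined in the same way with $\Theta$ instead of $\Theta(K)$. Using
$\overline{\Theta(K)}$, as in \cite{CS}, gives the same infimum, as one sees by
multiplying an approximating sequence by $\one_{\rrbracket\tau,T\rrbracket}$.
Optimising over positive $\F_\tau$-measurable multiples of $\vt$ shows that
$\sqrt{1/L^-_\tau-1}$ is the best conditional Sharpe ratio under the constraints,
with the value $0$ assigned to not trading.

The $\E$-martingale hypothesis of \cite{CS} reads as follows.
\begin{itemize}
\item[\bf(E)] There are a locally square-integrable local martingale $N$ null at $0$
with $A=-\langle M,N\rangle$ and a strictly positive adapted RCLL process $Z^N$ such
that each $Z^N_{T_i}\,\E(N-N^{T_i})$ is a square-integrable martingale from $T_i$
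on. Here $T_0=0$ and $T_{i+1}=\inf\{t>T_i\,|\,\E(N-N^{T_i})_t=0\}\wedge T$.
\end{itemize}

\begin{prop}\label{prop:known}
{\bf1)} $L^\pm$ are $[0,1]$-valued RCLL submartingales with $L^\pm_T=1$. For
$\vt\in\Theta(K)$ and $U=1-\vt\sint S$, the process $(U^+)^2L^-+(U^-)^2L^+$ is a
submartingale.

{\bf2)} Under {\rm(E)}, the set $G_T(\overline{\Theta(C)})$ is closed in $L^2$ for
every $C$ as above whose projection on the predictable range of $S$ is closed, and
in particular for $C\equiv\R^d$.

{\bf3)} {\rm(E)} holds if and only if $L$ and its left limit $L_-$ are strictly
positive.
\end{prop}

\begin{proof}
Parts 1) and 2) are Propositions 3.1 and 3.2 and Theorem 2.16 in \cite{CS}. Part 3)
is Theorem 6.2 in \cite{CS}, where the additional requirement that optimal
strategies exist is redundant by Theorem 3.2 in \cite{CC}.
\end{proof}

\begin{defi}\label{def:tc}
Let $\rho\in(0,1]$. A model has \emph{transfer coefficient at least $\rho$} if there
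are predictable processes $\lambda$ and $\kappa$, with $\kappa$ being $K$-valued,
such that $P\otimes B$-a.e.,
\[
b=\Sigma\lambda,\qquad
\kappa^\top\Sigma\kappa=\lambda^\top\Sigma\lambda=:k,\qquad
\kappa^\top b\ge\rho k.
\]
For $c\in(0,1)$, we denote by $\sC_{\rm gen}(c,\rho)$ the class of all such models
with $L^-\ge c$. Its subclasses with $S$ continuous and with $d=1$ are
$\sC_{\rm cont}(c,\rho)$ and $\sC_{\rm one}(c,\rho)$.
\end{defi}

The \emph{myopic portfolio} $\lambda$ maximises the instantaneous Sharpe ratio
$\psi^\top b/(\psi^\top\Sigma\psi)^{1/2}$, with maximum $\sqrt k$, and $\kappa$
achieves at least $\rho\sqrt k$. We assume no integrability of $\lambda$ or $k$. If
$\lambda$ is $K$-valued, we can take $\rho=1$. If $K\equiv\R^d_+$, $b\in\R^d_+$ and
$\Sigma$ has condition number at most $\chi$, then a multiple of $b$ gives
$\rho=2\sqrt\chi/(1+\chi)$ by the Kantorovich inequality.

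To define our constants, we write throughout
\[
r=\sqrt{1-c},\qquad \rho=\cos\alpha\ \text{ with }\alpha\in[0,\pi/2),\qquad
p=\frac{1-\rho^2}{1+\rho^2}.
\]
Put
\begin{equation}\label{eq:Psi}
\Psi=\min_{0\le\beta\le\pi/2-\alpha}
\Big\{\frac{c\rho}{r(1-r\sin\beta)}-\sin(\alpha+\beta)\Big\},
\end{equation}
and let $t_*>0$ be the solution of
\begin{equation}\label{eq:t}
c(1+t_*)=(1+t_*/p)^p,
\end{equation}
where the right-hand side is read as $1$ for $p=0$. There is exactly one solution
because $t\mapsto(1+t)(1+t/p)^{-p}$ increases strictly from $1$ to $\infty$. Now set
\begin{equation}\label{eq:const}
\Lgen=1-\frac1{(\Psi\vee1)^2},\qquad
\Lcont=c\,(1-t_*^2)^+,\qquad
\Lone=\Big(1-\frac{1-c}{c^2}\Big)^+.
\end{equation}
All three are continuous in $(c,\rho)\in(0,1)\times(0,1]$ and tend to $1$ as $c\to1$.
Moreover, $\Lcont>0$ if and only if $2c>(1+1/p)^p$. For $\rho=1$, we have
$t_*=1/c-1$, and the minimum in \eqref{eq:Psi} is attained for
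$1-r\sin\beta=\sqrt c$, so that $\Psi=(2\sqrt c-1)/r$. This exceeds $1$ if and only
if $r<3/5$, which gives the table in the introduction.

\section{Dynamic programming}\label{sec:dp}

In this section, we fix a model in $\sC_{\rm gen}(c,\rho)$ and write $\ell=L^-$.
About $L^+$, we only use that $L^+\le1$, and so we work with the function
\[
j(u,x)=x(u^+)^2+(u^-)^2.
\]

We pass from pointwise inequalities to inequalities between processes by a formula
of \'Emery \cite{Em}; see also \cite{CR}. Let $\varphi(x;v,x')$ be a continuous
function of $x,x'\in[c,1]$ and a vector $v$. Suppose that it grows at most
quadratically in $v$ and has, for small $|v|$, jointly continuous first and second
derivatives in $(v,x')$. For $X\in\cH^2_{\rm loc}$ and $\bar X=(X,\ell)$, define
\begin{align*}
\I(\varphi;X)={}&\nabla\varphi\sint\bar X
+\frac12\sum_{i,l}\partial_{il}\varphi\sint[\bar X^i,\bar X^l]^{\rm c}\\
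&+\sum_{0<t\le\cdot}\big(\varphi(\ell_{t-};\Delta X_t,\ell_t)
-\varphi(\ell_{t-};0,\ell_{t-})-\nabla\varphi^\top\Delta\bar X_t\big),
\end{align*}
where all derivatives are taken in $(v,x')$ and evaluated at $(\ell_-;0,\ell_-)$. The
summands are $O(|\Delta\bar X_t|^2)$. So $\I(\varphi;X)$ is a special semimartingale,
and its jumps are $\varphi(\ell_-;\Delta X,\ell)-\varphi(\ell_-;0,\ell_-)$. We use
three rules.
\begin{itemize}
\item[\bf(I1)] $\I$ is linear in $\varphi$. A factor $g(x)$ in $\varphi$ becomes an
integrand $g(\ell_-)$, and replacing $v$ by $g(x)v$ amounts to replacing $X$ by
$g(\ell_-)\sint X$. For a predictable set $D$, the process
$\one_D\sint\I(\varphi;X)$ depends on $X$ only via $\one_D\sint X$.
\item[\bf(I2)] If $f\in C^2[c,1]$ and $dV=V_-\,dX$ on a predictable set, then on that
set, we have $d(V^2f(\ell))=V_-^2\,d\I((1+v)^2f(x');X)$.
\item[\bf(I3)] If each $\varphi(x;\cdot,\cdot)$ has at $(0,x)$ a global minimum and
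gradient zero, then $\I(\varphi;X)$ is increasing.
\end{itemize}
Here (I1) is immediate and (I2) is It\^o's formula. In (I3), the Hessian is
nonnegative on a half-space of directions and hence on all directions. Recall also
that a special semimartingale is a local submartingale if and only if its
compensator is increasing.

\begin{lemma}\label{lem:mop}
Write $\J(X)=\I(j(1+v,x');X)$.

{\bf1)} $\J(-\psi\sint S)$ is a local submartingale for every bounded $K$-valued
predictable $\psi$.

{\bf2)} $N=-\lambda\sint M$ and $N'=-\kappa\sint M$ are square-integrable
martingales. For every bounded predictable $g\ge0$, the process
$\J(g\sint N')-2(g\ell_-)\sint\langle N,N'\rangle$ is a local submartingale.
\end{lemma}

\begin{proof}
1) Let $Y=-\psi\sint S$, $\tau_0=0$ and
$\tau_{i+1}=\inf\{t>\tau_i\,|\,\Delta Y_t\le-1\}\wedge T$. These times increase
stationarily to $T$. Fix $D=\rrbracket\tau_i,\tau_{i+1}\rrbracket$ and put
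$U=\E(\one_D\sint Y)$. Then $U_->0$ on $D$, and $U=1-\vt\sint S$ with
$\vt=U_-\psi\one_D$ locally in $\Theta(K)$. By Proposition \ref{prop:known}, the
process $j(U,\ell)-(1-L^+)(U^-)^2$ is a local submartingale. On $D$, the process
$U^-$ vanishes except possibly at $\tau_{i+1}$. So $\one_D\sint j(U,\ell)$ is a local
submartingale as well. By (I2) and a comparison of the jumps at $\tau_{i+1}$, it
equals $(\one_DU_-^2)\sint\J(Y)$. As $\one_DU_-^{-2}$ is locally bounded, the
assertion follows.

2) Let $\pi$ be bounded, predictable and $K$-valued with $\pi^\top b\ge0$. Put
$X=-\pi\sint M$, $a=\pi^\top\Delta A\ge0$ and $Y=-\frac{\pi}{1+a}\sint S$. We claim that
\begin{equation}\label{eq:shift}
\J(X)-2\ell_-\sint(\pi\sint A)=(1+a)^2\sint\J(Y)+\sum\ell_-a^2.
\end{equation}
The two sides have the same increments on $\{a=0\}$, where $Y$ and $X$ differ only by
the continuous part of $-\pi\sint A$. The set $\{a>0\}$ is a countable union of graphs
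of predictable times, so that it only remains to compare jumps. Because
$(1+a)(1+\Delta Y)=1+\Delta X$, both sides jump by $j(1+\Delta X,\ell)-(1+2a)\ell_-$.
This proves \eqref{eq:shift}. As $a$ is locally bounded, part 1) shows that the
left-hand side is a local submartingale.

Next, $j(1+v,x')\le x'+2x'v+v^2\le x'+2xv+2v^2+(x'-x)^2$, and the outer terms have
the same value and gradient at $(0,x)$. So by (I3),
\[
\ell+2[X]+[\ell]-2\ell_-\sint(\pi\sint A)
\]
is a local submartingale. Since $\ell$ is a $[0,1]$-valued submartingale, its
compensator and $[\ell]$ both have expectation at most $1$ at time $T$. Choosing
$\pi=\frac{c\rho}2\kappa\one_{\{|\kappa|\le i\}}$ therefore gives
\[
\tfrac12(c\rho)^2\,E\big[(k\one_{\{|\kappa|\le i\}})\sint B_T\big]\le2 .
\]
Hence $k\sint B_T$ is integrable, and $N,N'$ are square-integrable martingales with
\begin{equation}\label{eq:brackets}
\langle N\rangle=\langle N'\rangle=k\sint B,\qquad
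\langle N,N'\rangle=\kappa\sint A,\qquad
d\langle N,N'\rangle\ge\rho\,d\langle N\rangle.
\end{equation}
The process in 2) is thus special. By \eqref{eq:shift} for
$\pi=g\kappa\one_{\{|\kappa|\le i\}}$, its compensator increases on each set
$\{|\kappa|\le i\}$, and hence everywhere.
\end{proof}

The process $\E(N)$ is the density of the minimal signed martingale measure. To
bound its second moment, we look for a function $F$ which makes $\E(N)^2F(\ell)$ a
supermartingale. Take $F\in C^2[c,1]$ with $F(1)=1$ and $F'<0$, put $m=\sqrt{-F'}$,
and let $n>0$ be a continuous function on $[c,1]$. Define
\begin{equation}\label{eq:R}
R(x;\xi,e,x')=(1+\xi)^2F(x')+j(m+ne,x')-F-xm^2-2F\xi-2xmne,
\end{equation}
where functions without an argument are evaluated at $x$. By the choice of $m$, both
$R$ and its gradient vanish at $(\xi,e,x')=(0,0,x)$.

\begin{prop}[Verification]\label{prop:ver}
Let $q(x;\xi,e)=q_1\xi^2-2q_2\xi e+q_3e^2$ have continuous coefficients with
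\begin{equation}\label{eq:q}
q_2\ge0\qquad\text{and}\qquad q_1-2\rho q_2+q_3\le2\rho xmn\qquad\text{on }[c,1].
\end{equation}
Suppose that one of the following holds:
\begin{itemize}
\item[\bf a)] $R\le q$ everywhere.
\item[\bf b)] $S$ is continuous, $m'>0$ and
$q=F\xi^2+xn^2e^2+\frac m{m'}(ne-m\xi)^2$.
\end{itemize}
Then for every stopping time $\tau$, the process $Z=\E(N-N^\tau)$ is a
square-integrable martingale with $E[Z_T^2\,|\,\F_\tau]\le F(c)$, and
$L_\tau\ge1/F(c)$.
\end{prop}

\begin{proof}
We first note that $\I(q-R;(N,N'))$ is increasing. In case a), this is (I3). In
case b), put $y=x'-x$. The second-order Taylor polynomial of $R$ is
\[
F\xi^2+xn^2e^2+2m(ne-m\xi)y-mm'y^2\le q .
\]
Only $\ell$ can jump, and $R(x;0,0,x')=F(x')-F-F'y\le0$ since $F$ is concave.

Now let $H=\I((1+\xi)^2F(x');N)$, and let $\Xi$ be the local submartingale from part 2)
of Lemma \ref{lem:mop} for $g=(n/m)(\ell_-)$. With all functions evaluated at
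$\ell_-$, rule (I1) gives
\[
H+m^2\sint\Xi=\I(R;(N,N'))+2F\sint N+(2\ell_-mn)\sint N'
-(2\ell_-mn)\sint\langle N,N'\rangle.
\]
Because $\I(q;(N,N'))=q_1\sint[N]-2q_2\sint[N,N']+q_3\sint[N']$, the increments of
the compensator of the right-hand side are bounded above by
\[
(q_1+q_3)\,d\langle N\rangle-2(q_2+\ell_-mn)\,d\langle N,N'\rangle ,
\]
which is nonpositive by \eqref{eq:brackets} and \eqref{eq:q}. So $H$ is a local
supermartingale. By (I2), the nonnegative process $Z^2F(\ell)$ is then a
supermartingale from $\tau$ on. As $1\le F\le F(c)$, we get
$E[Z_{\tau'}^2\,|\,\F_\tau]\le F(c)$ for all stopping times $\tau'\ge\tau$, which
proves the claims on $Z$.

Finally, take $\vt\in\Theta$ with $\vt=0$ on $\llbracket0,\tau\rrbracket$. Since
$A=-\langle M,N\rangle$, the product $Z(\vt\sint S)$ is a local martingale, and its
supremum is integrable. Hence $E[Z_T(1-\vt\sint S_T)\,|\,\F_\tau]=1$, and
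Cauchy--Schwarz yields $L_\tau\ge1/F(c)$.
\end{proof}

\section{Sharp bounds and critical levels}\label{sec:main}

In this section, $c\in(0,1)$ and $\rho\in(0,1]$ are arbitrary, and $\star$ stands for
any of the three indices gen, cont and one.

\begin{thm}\label{thm:lower}
Every model in $\sC_\star(c,\rho)$ satisfies
\[
L\ge\uL_\star(c,\rho).
\]
If $\star\in\{{\rm gen},{\rm cont}\}$ and $\uL_\star(c,\rho)>0$, then
$N=-\lambda\sint M$ satisfies in addition the reverse H\"older inequality
$E[\E(N-N^\tau)_T^2\,|\,\F_\tau]\le1/\uL_\star(c,\rho)$ for all stopping times $\tau$.
\end{thm}

\begin{proof}
We may assume $\uL_\star(c,\rho)>0$. The classes grow when $c$ or $\rho$ decreases, and
the constants are continuous. So we may also assume $\rho<1$.

1) For $\star={\rm gen}$, Lemma \ref{lem:gen} below provides $F,n,q$ as in case a) of
Proposition \ref{prop:ver}, with $F(c)=1/\Lgen(c,\rho)$.

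2) For $\star={\rm cont}$, apply Lemma \ref{lem:cont} below with some $c'<c$ close to
$c$, and restrict the resulting functions to $[c,1]$. They satisfy case b) of
Proposition \ref{prop:ver}, with $F(c)\le1/\Lcont(c',\rho)$. Then let $c'\nearrow c$.

3) For $\star={\rm one}$, we argue directly with unconstrained strategies, using
$f,\mu,\theta$ from Lemma \ref{lem:one} below. Let $\psi$ be bounded and predictable,
$Y=-\psi\sint S$ and $H=\I((1+v)^2f(x');Y)$. By that lemma, (I1) and (I3), both
\[
H-2f\sint Y-(\mu f^2)\sint\ell
\qquad\text{and}\qquad
H-(\mu f^2)\sint\J(\theta\sint Y)
\]
are increasing, where $f$ and $\theta$ are evaluated at $\ell_-$. On $\{\psi b\le0\}$,
the compensators of $Y$ and $\ell$ increase, and hence so does that of $H$. On
$\{\psi b>0\}$, we have $k>0$ and $\kappa b>0$. So $\psi$ is there a positive multiple
of $\kappa$ and lies in $K$, and the compensator of $H$ increases by part 1) of Lemma
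\ref{lem:mop}. Thus $H$ is a local submartingale.

Now take $\vt\in\Theta$ with $\vt=0$ on $\llbracket0,\tau\rrbracket$ and put
$U=1-\vt\sint S$. The process $U^2f(\ell)$ has an integrable supremum. On
$D_i=\{U_-\ne0,\ |\vt|\le i|U_-|\}$, we have $d(U^2f(\ell))=U_-^2\,dH$ by (I2) for
$\psi=\one_{D_i}\vt/U_-$. On $\{U_-=0\}$, It\^o's formula gives
$d(U^2f(\ell))=f(\ell)\,d[U]\ge0$. So $U^2f(\ell)$ is a submartingale, and $f(1)=1$
yields $E[U_T^2\,|\,\F_\tau]\ge f(\ell_\tau)\ge f(c)=\Lone$.
\end{proof}

The bounds cannot be improved even within a small class of models. Call a model
\emph{elementary} if $\F_0$ is trivial, $d\le2$, $K\equiv\R^d_+$, the coordinates of
$S$ are submartingales in $\cH^2$, and $S$ admits an equivalent local martingale
measure (ELMM). Jensen's inequality then gives $L^+\equiv1$.

\begin{thm}\label{thm:sharp}
{\bf1)} The infimum of $L_0$ over all elementary models in $\sC_\star(c,\rho)$ equals
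$\uL_\star(c,\rho)$.

{\bf2)} If $\uL_\star(c,\rho)=0$, then $\sC_\star(c,\rho)$ contains an elementary model
with $L_0=0$, so that unconstrained Sharpe ratios are unbounded.

{\bf3)} If $\uL_\star(c,\rho)=0$, then $\sC_\star(c,\rho)$ contains an elementary model
in which $G_T(\overline\Theta)$ is not closed in $L^2$.
\end{thm}

\begin{proof}
1) If $\uL_\star(c,\rho)>0$, this follows from Theorem \ref{thm:lower} and Examples
\ref{ex:cont}--\ref{ex:one} below. Otherwise, continuity gives $c'>c$ for which
$\uL_\star(c',\rho)$ is positive and as small as we like, and we use
$\sC_\star(c',\rho)\subseteq\sC_\star(c,\rho)$.

For 2) and 3), we combine models as follows. On $[0,T/2]$, only the first asset
moves. It is a square-integrable martingale made up of successive independent fair
bets. If $\star={\rm cont}$, the payoff of each bet is a function of a Brownian
increment, and the price follows its conditional expectation. The outcome up to
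$T/2$ selects either constant prices or one of countably many elementary models from
$\sC_\star(c,\rho)$, all with the same $d$. The selected model is run independently on
$[T/2,T]$, with its price increments scaled to have $\cH^2$-norm at most $1$.

The result is again an elementary model in $\sC_\star(c,\rho)$. Indeed, we can take
$\lambda=\kappa=0$ up to $T/2$, and we get an ELMM by changing only the law of the
selected model. The bound $L^-\ge c$ is inherited on $[T/2,T]$. For $t<T/2$ and
$U=1-\vt\sint S$ with $\vt\in\Theta(K)$ vanishing up to $t$, Proposition
\ref{prop:known} and Jensen's inequality give
$E[U_T^2\,|\,\F_t]\ge cE[(U_{T/2}^+)^2\,|\,\F_t]\ge c$.

2) By 1), there are elementary models $\cM_i$ with $L_0\le4^{-i}$. Let the bets be
fair coin tosses with payoff $\pm1$, continued until the first head, and select
$\cM_i$ if that occurs at toss $i$. Without constraints, we can stake all of $U$ on
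tails $i-1$ times and then on heads. This gives $U_{T/2}=2^i$ if $\cM_i$ is selected,
and $U_{T/2}=0$ otherwise. So the combined model $\cM_\infty$ has
$L_0\le2^{-i}4^i4^{-i}$ for every $i$.

3) Take $0<t_1<t_2<\cdots\nearrow T/2$. Stage $i$ begins at $t_i$ with an independent
coin which does not move prices, and which freezes them for good with probability
$2^{-i}$. If it does not, a bet with payoff $2^{-i}-\one_{E_i}$ and $P[E_i]=2^{-i}$ is
settled strictly between $t_i$ and $t_{i+1}$. If $E_i$ occurs, there are no further
stages and $\cM_\infty$ is selected. Otherwise we go on to stage $i+1$. Let $\Omega_i$
be the event that stage $i+1$ is reached. The event $\Omega_\infty=\bigcap_i\Omega_i$
has positive probability, and on it, prices stay constant after $T/2$.

Holding $2^i$ units during bet $i$ yields $1$ on $\Omega_i$, yields $1-2^i$ if
$\cM_\infty$ is selected at stage $i$, and yields $0$ otherwise. In $\cM_\infty$, every
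constant is an $L^2$-limit of gains. Hence all $\one_{\Omega_i}$, and so also
$\one_{\Omega_\infty}$, lie in the closure of $G_T(\Theta)$. Suppose that
$\one_{\Omega_\infty}=\vt\sint S_T$ for some $S$-integrable $\vt$. Then
$\vt\sint S_{t_{i+1}}=0$ on the event that prices are frozen at $t_{i+1}$. The coin at
$t_{i+1}$ is independent of $\one_{\Omega_i}(\vt\sint S_{t_{i+1}})$, and so
$\vt\sint S_{t_{i+1}}=0$ on all of $\Omega_i$. On $\Omega_\infty$, the process $S$ does
not jump at $T/2$ and is constant afterwards. Thus $\vt\sint S_T=0$ there, which is a
contradiction.
\end{proof}

We can now say exactly when the hypothesis (E) may be replaced by the constrained
condition $L^-\ge c$.

\begin{thm}\label{thm:iff}
The following are equivalent:
\begin{itemize}
\item[\bf1)] $\uL_\star(c,\rho)>0$.
\item[\bf2)] Every model in $\sC_\star(c,\rho)$ satisfies {\rm(E)}.
\item[\bf3)] In every model in $\sC_\star(c,\rho)$, the set
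$G_T(\overline{\Theta(C)})$ is closed in $L^2$ for all $C$ as in part 2) of Proposition
\ref{prop:known}.
\item[\bf4)] In every elementary model in $\sC_\star(c,\rho)$, the space
$G_T(\overline\Theta)$ is closed in $L^2$.
\end{itemize}
\end{thm}

\begin{proof}
Theorem \ref{thm:lower} and Proposition \ref{prop:known} give
$1)\Rightarrow2)\Rightarrow3)$. Clearly 3) implies 4), and 4) implies 1) by part 3) of
Theorem \ref{thm:sharp}.
\end{proof}

\begin{remark}
A bound on $L^-$ at time $0$ alone gives no positive bound for $L_0$, even for
$\rho=1$. In the construction of $\cM_\infty$, select constant prices instead of $\cM_i$
for all $i\le i_0$. Then we still have $L_0=0$. But $E[U_{T/2}^+]\ge1$ and
Cauchy--Schwarz give $L_0^-\ge1/E[1/L^-_{T/2}]$, which tends to $1$ as $i_0\to\infty$.
\end{remark}

\section{Proofs}\label{sec:proofs}

It remains to establish the three lemmas used for Theorem \ref{thm:lower} and to
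construct the models used for part 1) of Theorem \ref{thm:sharp}.

The function minimised in \eqref{eq:Psi} has the derivative
$c\rho\cos\beta/(1-r\sin\beta)^2-\cos(\alpha+\beta)$. For $\alpha>0$, this is negative
at $0$ and positive at $\pi/2-\alpha$; for $\alpha=0$, we have found the minimiser in
Section \ref{sec:form}. So we can always fix a minimiser
$\beta\in(0,\pi/2-\alpha)$. With
\[
\phi=\alpha+\beta,\qquad w=1-r\sin\beta,\qquad\Gamma=\frac{c\rho}{rw},
\]
we then have
\begin{equation}\label{eq:foc}
\Psi=\Gamma-\sin\phi\qquad\text{and}\qquad r\Gamma\cos\beta=w\cos\phi .
\end{equation}

\subsection{The inequalities}

\begin{lemma}\label{lem:gen}
Suppose that $\rho<1$ and $\Psi>1$. Then there are $F,n,q$ satisfying \eqref{eq:q} and
condition a) of Proposition \ref{prop:ver}, with $F(c)=1/\Lgen$.
\end{lemma}

\begin{proof}
1) Put $\theta=\Psi/(w\Gamma)>0$. Since $w<1$ and $\beta<\phi$, \eqref{eq:foc} gives
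\begin{equation}\label{eq:theta}
w\Gamma(1-\theta)=\sin\phi-r\Gamma\sin\beta=\sin\phi-w\cos\phi\tan\beta>0,
\end{equation}
so that $\theta<1$. Define positive constants by
\[
\sigma^2=\frac1{\Psi^2-1},\quad F_*=1+\sigma^2=\sigma^2\Psi^2,\quad
m_*=\frac{\sigma\sqrt\theta}r,\quad n=r\Gamma m_*,\quad\Lambda=\frac{r^2}{1-\theta},
\]
and quadratic forms by
\[
g_0(z,u)=F_*z^2+cu^2+\Lambda(u-m_*z)^2,\qquad g_1(z,u)=F_*z^2+u^2 .
\]
For $x\in[c,1]$, we have $\Lambda+c-x\ge\Lambda-r^2=\Lambda\theta>0$. Completing the
square gives
\begin{equation}\label{eq:square}
g_0(z,u)=F(x)z^2+xu^2+(\Lambda+c-x)\big(u-m(x)z\big)^2
\end{equation}
with
\[
m(x)=\frac{\Lambda m_*}{\Lambda+c-x},\qquad
F(x)=F_*+\Lambda m_*^2-\frac{\Lambda^2m_*^2}{\Lambda+c-x}.
\]
Then $F'=-m^2$, $m\ge m_*$, $F(c)=F_*=1/\Lgen$ and $F(1)=F_*-r^2m_*^2/\theta=1$.

2) We claim that
\begin{equation}\label{eq:max}
R(x;\xi,e,x')\le\max\{g_0(\xi,ne),\,g_1(\xi,ne)\}.
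\end{equation}
Write $m=m(x)$ and $(z,u)=(1+\xi,m+ne)$. By \eqref{eq:R} and \eqref{eq:square},
\[
R=z^2F(x')+j(u,x')-g_0(z,u)+g_0(\xi,ne).
\]
If $u\ge0$, then \eqref{eq:square} for $x'$ gives $R\le g_0(\xi,ne)$. If $u<0$, then
$R\le h(z,u)+g_0(\xi,ne)$ with $h=g_1-g_0$, and we may assume $h(z,u)>0$. Now
$h=h_+h_-$ for the linear forms
\[
h_\pm(z,u)=ru\pm\sqrt\Lambda\,(u-m_*z).
\]
At $(z,u)$, their product is positive and their sum negative, so both are negative. At
$(1,m)$, their sum is positive and their product is $F_*-F(x)+(1-x)m^2\ge0$, so both are
nonnegative. Subtracting gives $h_\pm(\xi,ne)\le h_\pm(z,u)<0$. Hence
$h(z,u)\le h(\xi,ne)$ and $R\le g_1(\xi,ne)$, which proves \eqref{eq:max}.

3) Because $\alpha>0$, we can introduce coordinates $y_1,y_2$ by
\[
\xi=y_1\sin\phi+y_2\cos\phi,\qquad e=y_1\sin\beta+y_2\cos\beta ;
\]
in particular, $y_1=(\xi\cos\beta-e\cos\phi)/\sin\alpha$. We have
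\[
-h(\xi,ne)=\sigma^2\theta\Big(\frac{(\xi-r\Gamma e)^2}{1-\theta}-r^2\Gamma^2e^2\Big),
\]
and $\xi-r\Gamma e=w\Gamma(1-\theta)y_1+r\sin\beta\cos\phi\,y_2$ by \eqref{eq:foc} and
\eqref{eq:theta}. The coefficient of $y_1y_2$ in the bracket is
$2r\Gamma\sin\beta\,(w\cos\phi-r\Gamma\cos\beta)=0$. So
$-h(\xi,ne)=d_1y_1^2-d_2y_2^2$, and using $n^2=\sigma^2\theta\Gamma^2$ and
\eqref{eq:foc} yields
\[
d_1=n^2(2w-1-w^2\theta)=n^2r(\cos\beta\tan\phi-\sin\beta)>0 .
\]
Since $h(1,m_*)>0$, we must also have $d_2>0$. By \eqref{eq:max}, therefore,
\[
R\le g_1(\xi,ne)+d_1y_1^2=:q(\xi,e).
\]
This form has $q_2=d_1\cos\beta\cos\phi/\sin^2\alpha\ge0$. Finally, the identities
$\cos^2\beta-2\rho\cos\beta\cos\phi+\cos^2\phi=\sin^2\alpha$ and $\theta w\Gamma=\Psi$ give
\[
q_1-2\rho q_2+q_3=F_*+n^2+d_1
=\sigma^2\Psi^2+\sigma^2\theta\Gamma^2(2w-w^2\theta)
=2\sigma^2\Psi\Gamma=2\rho cm_*n .
\]
As $cm_*\le xm(x)$, we obtain \eqref{eq:q}.
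\end{proof}

For continuous prices, suppose that $\rho<1$ and $\Lcont>0$. Put $F_*=1/\Lcont$ and
$\nu=\cot^2\alpha$, so that $p=1/(2\nu+1)$. For $0\le y\le a:=2p\log(1+t_*/p)$, define
\begin{equation}\label{eq:xF}
\sx(y)=cp\big(2\nu e^{-y/2}+e^{\nu y}\big),\qquad
\sF(y)=F_*p\big((2\nu+2)e^{y/2}-e^{(\nu+1)y}\big).
\end{equation}

\begin{lemma}\label{lem:cont}
The function $\sx$ increases strictly from $c$ to $1$, the function $\sF$ decreases
strictly from $F_*$ to $1$, and $\sx'(0)=\sF'(0)=0$. On $(c,1]$, the function
$F=\sF\circ\sx^{-1}$ is smooth with $F'<0$ and $m'>0$. With $n=\rho m$, the form $q$ from
condition b) of Proposition \ref{prop:ver} satisfies \eqref{eq:q} there.
\end{lemma}

\begin{proof}
We have $\sx(0)=c$, $\sF(0)=F_*$ and
\[
\sx'(y)=cp\nu\big(e^{\nu y}-e^{-y/2}\big),\qquad
\sF'(y)=-\frac{F_*}{c\rho^2}\,e^y\,\sx'(y).
\]
Moreover, $e^{(\nu+1/2)a}=1+t_*/p$, and $e^{a/2}=c(1+t_*)$ by \eqref{eq:t}. This gives
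$\sx(a)=1$ and $\sF(a)=F_*c(1-t_*^2)=1$. At $x=\sx(y)$, we get $m^2=F_*e^y/(c\rho^2)$ and
hence $m/m'=2\sx'(y)$, which is positive for $y>0$. So $q_2=mn\,m/m'\ge0$, and
\[
q_1-2\rho q_2+q_3-2\rho xmn=\sF+m^2\big(2\sx'\sin^2\alpha-\rho^2\sx\big),
\]
which vanishes by \eqref{eq:xF}.
\end{proof}

\begin{lemma}\label{lem:one}
Suppose that $\Lone>0$. For $x\in[c,1]$, put
\[
\mu=\frac1{c^2+c-1},\qquad F(x)=1+\mu(1-x),\qquad f=\frac1F,\qquad
\theta(x)=\frac{F(x)}{\mu x}.
\]
Then $f$ is increasing with $f(c)=\Lone$ and $f(1)=1$. For all $v\in\R$ and
$x,x'\in[c,1]$,
\begin{align}
(1+v)^2f(x')&\ge f+2fv+\mu f^2(x'-x),\label{eq:A}\\
(1+v)^2f(x')&\ge f+\mu f^2\big(j(1+\theta v,x')-x\big),\label{eq:B}
\end{align}
where $f=f(x)$ and $\theta=\theta(x)$. In each inequality, both sides have the same
value and gradient at $(v,x')=(0,x)$.
\end{lemma}

\begin{proof}
We have $\mu>0$ and $F(c)=\mu c^2=1/\Lone$, and the last assertion follows from
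$f'=\mu f^2$. The function $(1+v)^2/F(x')$ is jointly convex, which gives \eqref{eq:A}.
For \eqref{eq:B}, put $u=1+\theta v$ and $\delta=\mu x-F(x)=2\mu x-1-\mu$. Then
$\delta\ge0$ because $F(x)\le\mu c^2$, and $F(x)(1+v)=\mu xu-\delta$. After
multiplication by $F(x)^2$, we thus have to show that
\[
\frac{(\mu xu-\delta)^2}{F(x')}\ge\mu j(u,x')-\delta .
\]
For $u\ge0$, the left-hand side is at least
\[
2u(\mu xu-\delta)-F(x')u^2=\mu x'u^2+\delta(u^2-2u)\ge\mu x'u^2-\delta .
\]
For $u<0$, it is at least $(\mu xu)^2/(\mu c^2)\ge\mu u^2$.
\end{proof}

\subsection{The extremal models}

In each example, the relevant constant $\uL_\star(c,\rho)$ is positive. To prove
$L^-\ge c$, we exhibit a $[c,1]$-valued adapted process $\ul$ such that $j(U,\ul)$ has
nonnegative drift whenever $dU=-\vt\,dS$ with $\vt\in\Theta(\R^d_+)$. Then $j(U,\ul)$ is a
submartingale, and $j(U_T,\ul_T)\le U_T^2$ gives $L^-\ge\ul$. Time intervals are mapped
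to $[0,T]$ deterministically, and discrete-time models are embedded as piecewise
constant processes.

\begin{example}[Continuous prices, $\rho<1$]\label{ex:cont}
Let $W$ be a two-dimensional Brownian motion and write $s=\sin\alpha$. Put
\[
\widetilde W_t=(W^1_t+\rho t,\ W^2_t-st),\qquad
X_t=2sW^2_t+(2\rho^2-s^2)t,\qquad D_t=\max_{u\le t}X_u-X_t .
\]
We stop all processes at the first time $\tau$ when the drawdown $D$ reaches the level
$a$ from \eqref{eq:xF}; this time has exponential tails. The prices are
\[
S^1=\widetilde W^1,\qquad S^2=s\widetilde W^1+\rho\widetilde W^2=sW^1+\rho W^2 .
\]
Gains have the form $\pi\sint\widetilde W$, with $\pi\in\R^2_+$ for constrained
strategies. The maximal instantaneous Sharpe ratio is $1$, and that of $S^1$ is $\rho$.
By \eqref{eq:xF},
\[
2s^2\sx''-(2\rho^2-s^2)\sx'=\rho^2\sx,\qquad 2s^2\sF''-(2+s^2)\sF'+\sF=0 .
\]
As $\sx'(0)=0$, the process $\ul=\sx(D)$ satisfies $d\ul=\rho^2\ul\,dt-2s\,\sx'(D)\,dW^2$.
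On $\{U>0\}$, the drift rate of $j(U,\ul)$ is therefore
\[
\ul\big((\rho U-\pi^1)^2+(\pi^2)^2+2sU\pi^2\big)+4sU\pi^2\sx'(D)\ge0 .
\]
On $\{U\le0\}$, it is nonnegative because $b\in\R^2_+$. So $L^-\ge c$.

Next let $Z=\E(-\rho W^1+sW^2)$. The equation for $\sF$ and $\sF'(0)=0$ make $Z^2\sF(D)$ a
local martingale. Since $\sF\ge1$, the process $Z$ is a square-integrable martingale with
$E[Z_\tau^2]\le F_*$, and it defines an ELMM. The It\^o process $V=Z\sF(D)/F_*$ starts at
$1$ and $ZV$ is a local martingale; so $V=1-\pi\sint\widetilde W$ for some $\pi$. As
$0\le V\le Z$, localisation and dominated convergence give
\[
L_0\le E[V_\tau^2]=E[Z_\tau^2]/F_*^2\le1/F_*=\Lcont .
\]
In this case, the bound is thus attained.
\end{example}

The remaining models repeat a short market, called a \emph{round}, at the end of which
an event $E$ is revealed. We play at most $i$ independent copies, and we freeze prices
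after the first one in which $E$ fails. In each round played, $\ul$ starts at $c$ and
ends at
\[
x_E=c\one_E+\one_{E^c}.
\]
The drift condition is local in time, and so it is enough to check it within one round,
for an arbitrary initial value of $U$. Suppose further that an unconstrained strategy
turns $U=1$ in one round into $U_1$ with
\[
\fa=E[U_1^2\one_E]<1,\qquad\fb=E[U_1^2\one_{E^c}].
\]
Using it in every round, scaled by the current value of $U$, gives
$L_0\le\fa^i+\fb/(1-\fa)$. As $i$ is arbitrary, we only need to bring $\fb/(1-\fa)$ close
to $\uL_\star$.

For the models with jumps, we use for given $\ve>0$ a finitely-valued $\eta$ with
\begin{equation}\label{eq:eta}
E[\eta]=0,\qquad E[\eta^2]=1,\qquad\|\eta^-\|_{L^2}\le\ve,\qquad P[\eta\le-1]>0 .
\end{equation}
For instance, let $\eta$ take the values $y^2$ and $-y$ with probabilities
$1/(y^4+y^3)$ and $1/(y^3+y^2)$, and the value $0$ otherwise, where $y$ is large.

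\begin{example}[General models]\label{ex:gen}
Fix $\Gamma'>\Gamma$. We choose first $\delta>0$ and then $\ve>0$ small, and put
$\gamma=\delta/\Gamma'$. Let $E$ be independent of $\eta$ with $P[E]=1/(1+\delta^2)$, so
that $\zeta=\delta^{-1}\one_{E^c}-\delta\one_E$ has mean $0$ and variance $1$. Define
\[
X(\chi)=(\zeta+\gamma\sin\phi)\sin\chi+(\eta+\gamma\cos\phi)\cos\chi .
\]
A round is a single period with the two price increments $X(\beta)$ and $X(\beta-\ve)$.
The two brackets above are independent and take both signs, so that there is an
equivalent martingale measure. The variable $X(\chi)$ has variance $1$ and mean
$\gamma\cos(\phi-\chi)$. Hence the myopic portfolio pays $\gamma X(\phi)$, both assets have
positive means, and $\kappa=(\gamma,0)$ shows that the transfer coefficient is at least
$\rho$.

Constrained gains have the form $sX(\chi)$ with $s\ge0$ and $\chi\in[\beta-\ve,\beta]$. We
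must show that $E[j(u-sX(\chi),x_E)]\ge j(u,c)$. For $u\le0$, this follows from
$j(\cdot,x_E)\ge((\cdot)^-)^2$ and Jensen's inequality. For $u>0$, put
$v=u-s\gamma\cos(\phi-\chi)$. Since $j(y,x_E)=y^2-r^2\one_E(y^+)^2$, we get from
\eqref{eq:eta} that $E[j(u-sX(\chi),x_E)]-cu^2$ is at least
\begin{equation}\label{eq:form}
v^2+s^2-\frac{r^2}{1+\delta^2}\big(|v+s\delta\sin\chi|+s\ve\big)^2
-c\big(v+s\gamma\cos(\phi-\chi)\big)^2 .
\end{equation}
For $\ve=0$ and $\chi=\beta$, this is the quadratic form
\[
\frac{r^2\delta^2}{1+\delta^2}\,v^2
-2\delta\Big(r^2\sin\beta+\frac{c\rho}{\Gamma'}+O(\delta^2)\Big)vs
+\big(1-O(\delta^2)\big)s^2 .
\]
Because $r^2\sin\beta+c\rho/\Gamma=r$ and $\Gamma'>\Gamma$, it is positive definite for small
$\delta$. By homogeneity and continuity, \eqref{eq:form} is then nonnegative for small
$\ve$. So $L^-\ge c$.

Now put $l=1-(\Gamma'-\sin\phi)^{-2}\in(0,1)$ and $z=1-\sin\phi/\Gamma'$, and note that
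$1+\cos^2\phi/\Gamma'^2=2z-z^2l$. Without constraints, we can attain
\[
U_1=1-\delta(1-zl)(\zeta+\gamma\sin\phi)-\gamma\cos\phi\,(\eta+\gamma\cos\phi).
\]
The resulting $\fa$ and $\fb$ do not depend on $\ve$. Using $\zeta+\gamma\sin\phi=-\delta z$
on $E$ gives
\begin{align*}
\fa&=1+\delta^2\big(2z(1-zl)-1-\cos^2\phi/\Gamma'^2\big)+O(\delta^4)
=1-\delta^2z^2l+O(\delta^4),\\
\fb&=\delta^2z^2l^2+O(\delta^4).
\end{align*}
So $\fb/(1-\fa)\to l$ as $\delta\to0$, and $l\to\Lgen$ as $\Gamma'\searrow\Gamma$.
\end{example}

\begin{example}[One asset; continuous prices with $\rho=1$]\label{ex:one}
Here $d=1$ and $\lambda\ge0$, so that the transfer coefficient is $1$. Let $P[E^c]=\delta$
be small and $x_1=E[x_E]=c+r^2\delta$. A round has two independent phases. In the first,
the asset earns a premium and $\ul$ moves deterministically from $c$ to $x_1$. In the
second, the asset is a fair bet with payoff $\one_E-P[E]$, and $\ul_t=E[x_E\,|\,\F_t]$.

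a) For $\sC_{\rm cont}(c,1)$, put $l=\Lcont(c,1)=1-r^2/c$, and define $\gamma>0$ by
$e^{\gamma^2}=x_1/c=1+(1-l)\delta$. In the first phase, let $S_t=W_t+\gamma t$ and
$\ul_t=ce^{\gamma^2t}$ for $0\le t\le1$. On $\{U>0\}$, the drift rate of $j(U,\ul)$ is
$\ul(\gamma U-\vt)^2$. In the second phase, $E$ is determined by a Brownian increment and
$dS_t=dP[E\,|\,\F_t]$. Then $d\ul=-r^2dS$, and the drift on $\{U>0\}$ is
$(\ul\vt^2+2r^2U\vt)\,d\langle S\rangle\ge0$. On $\{U\le0\}$, both drifts are nonnegative
because $b\ge0$. An ELMM exists by Girsanov's theorem.

b) For $\sC_{\rm one}(c,\rho)$, take any $l\in(\Lone,1)$ and $\gamma=\sqrt{(1-l)\delta}$.
Each phase is a single period, and the first has the increment $\gamma+\eta$. Both
increments take both signs, so that there is an equivalent martingale measure. In the
first period, the case $u\le0$ is again covered by Jensen's inequality. For $u>0$, $s\ge0$
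and $v=u-s\gamma$, we have
\[
E\big[j(u-s(\gamma+\eta),x_1)\big]-cu^2\ge v^2+s^2-(1-x_1)(|v|+s\ve)^2-c(v+s\gamma)^2 .
\]
For $\ve=0$, the right-hand side is positive definite if
$\gamma^2<1/c-1/x_1=r^2\delta/(cx_1)$. This holds for small $\delta$ since $1-l<r^2/c^2$, and
then the right-hand side is nonnegative for small $\ve$. In the second period, the convex
function $s\mapsto E[j(u-s(\one_E-P[E]),x_E)]$ has at $s=0$ the value $j(u,x_1)$ and the
derivative $2u^+r^2\delta(1-\delta)\ge0$.

So $L^-\ge c$ in both cases. In the first phase, we can multiply $U$ by a factor with second
moment $1/(1+(1-l)\delta)$, namely $\E(-\gamma S)_1$ in a) and
$1-\gamma(\gamma+\eta)/(1+\gamma^2)$ in b). In the second, a short position multiplies $U$
by $l$ on $E^c$ and by $(1-\delta l)/(1-\delta)$ on $E$. This gives
\[
\fa=\frac{(1-\delta l)^2}{(1-\delta)(1+(1-l)\delta)}=1-\delta l+O(\delta^2),\qquad
\fb=\delta l^2+O(\delta^2).
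\]
Hence $\fb/(1-\fa)\to l$ as $\delta\to0$. In b), we finally let $l\searrow\Lone$.
\end{example}

\section{Related work}\label{sec:lit}

We end by comparing our results with what is known without and with constraints.

\subsection{The unconstrained case}

Positivity of $L$ and $L_-$ is obtained in \cite{CK} from an equivalent martingale
measure with square-integrable density. The $\E$-martingales behind (E) are due to
Choulli, Krawczyk and Stricker \cite{CKS}. The results closest to ours are the
characterisations of (E) in \cite[Theorem 6.2]{CS} and \cite[Theorem 3.2]{CC}; the latter
also identifies (E) with a law of one price. Reverse H\"older inequalities are linked to
closedness in \cite{DMSSS} and \cite{CKS}, and to uniform bounds on opportunity processes
in \cite{JMSS} and, for power utility, in \cite{N}. The hypotheses in these results
concern unconstrained trading or its dual objects. Theorem \ref{thm:iff} uses instead
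the value process of the constrained problem, together with the pointwise condition in
Definition \ref{def:tc}. The failure of closedness in Theorem \ref{thm:sharp} comes from
trading just before a predictable time, a mechanism that we have taken from
\cite[Example 3.5]{CC}.

For $c$ close to $1$, the martingale $\lambda\sint M$ is small in $BMO$. Classical
estimates as in \cite{Kaz} therefore suggest that \emph{some} level $c<1$ should suffice,
and for continuous $S$ and $\rho=1$, the inequality in Theorem \ref{thm:lower} is close in
spirit to Khas'minskii's lemma. Our contribution is to find the exact levels and constants,
with matching examples. Proposition \ref{prop:ver} follows Burkholder's method of special
functions, for which we refer to \cite{O}. The calculations for the drawdown time in
Example \ref{ex:cont} are of the kind introduced by Taylor \cite{T}.

\subsection{The constrained case}

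Li, Zhou and Lim \cite{LZL} and Hu and Zhou \cite{HZ} treat It\^o models with a bounded
instantaneous Sharpe ratio. As explained in \cite[Section 6.2]{CS}, $L$ is then bounded
away from zero, and hence so are $L^\pm$. Theorem \ref{thm:lower} goes in the opposite
direction and needs no bound on the coefficients. In discrete time, Cui, Li and Li
\cite{CLL} relate crossings of the target to signed supermartingale measures. We know of
no earlier sharp lower bound for $L$ in terms of $L^-$ in general dynamic models.

The transfer coefficient in \cite{CST} is a one-period quantity, and it is simply the
factor by which constraints reduce the ratio of mean to standard deviation. Its dynamic
effect is also simple for continuous prices with deterministic coefficients, where a
constant transfer coefficient $\rho$ gives $L=(L^-)^{1/\rho^2}$. In particular, there is
no critical level in that case. In our examples, the critical level arises because
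investment opportunities end at a random time, against which one can hedge only by selling
short. Losses from maximising Sharpe ratios over short horizons are studied in specific
models by Cvitani\'c, Lazrak and Wang \cite{CLW}.

Our results do not cover the situation where only $K\cup(-K)$ has transfer coefficient at
least $\rho$ and both $L^\pm$ are bounded below by $c$. An example is a ban on short sales
of one stock whose risk premium changes sign. Since $L^+\equiv1$ in our examples, the best
lower bounds there cannot exceed those in \eqref{eq:const}, but we have not determined
them.

\end{document}
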